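# Optimal learning curve of sparse inverse Ising problems in a pure state at any temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best achievable learning curve of the inverse Ising problem when the teacher has bounded couplings and arbitrary fields on a sparse random graph with $N$ spins, and the student receives $M\simeq\tau\log N$ samples from one pure state. Let $I_e$ be the mutual information between the two spins of an edge $e$ in that state. Up to a vanishing fraction of the edges, no method finds those with $\tau I_e\le1-\epsilon$, while a polynomial-time method finds those with $\tau I_e\ge1+\epsilon$ and estimates their couplings. This gives the minimal residual sum of squares and the posterior entropy of the graph. When the state is selected by pinning a vanishing random fraction of the spins, the result holds at every temperature, including the spin-glass phase. Without pinning, we prove it in the zero-field paramagnetic phase of symmetric couplings, and for ferromagnets with an additional infinitesimal uniform field of random strength. For the unpinned spin-glass phase it is conditional on an explicit hypothesis.

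## 1 Introduction

The inverse Ising problem asks for the couplings of an Ising model given snapshots of its spins. It is a standard way to infer networks from neural and other biological data [2]. Since such data are limited, one wants to know how much of the network a given number of snapshots can reveal.

For graphs of bounded degree, $O(\log N)$ samples suffice and efficient algorithms attain this order [3–6]. Statistical mechanics asks a finer question: what is the exact learning curve for a typical teacher? This was studied for dense teachers in [7]. Abbara, Kabashima, Obuchi and Xu [1] treated sparse teachers on regular random (RR) and Erdős–Rényi (ER) graphs, computing the error of the pseudolikelihood method at $M\propto N$ by the replica method. Meng, Obuchi and Kabashima [8] extended the computation to $\ell_1$-regularized estimators. These two analyses are non-rigorous, concern particular estimators, and assume a paramagnetic teacher. Removing the last assumption is named as a challenge in [1].

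Here we optimize over all estimators and allow any temperature. For data from a pure state, or more generally under condition (P) below, the answer is the rule

$$\text{an edge } e \text{ becomes learnable at } M=\frac{\log N}{I_e},$$

valid for all but a vanishing fraction of the edges. The harder direction is impossibility. In an ordered phase an edge also shifts the magnetizations, and the likelihood contains a partition function that we cannot compute. We show that neither helps to locate the edge. The proof does not use a formula for the free energy.

Section 2 gives the setting and the theorems, and sec. 3 proves them. Section 4 derives explicit curves, and sec. 5 discusses earlier results and limitations. Some technical proofs are deferred to the appendices.

## 2 Formulation

### 2.1 Teacher-student scenario

The sites $i=1,\dots,N$ have degrees $c_i$ with $\sum_ic_i=2m$. The edges $e=1,\dots,m$ have couplings $J_e$. For constants $C,K>0$ we assume

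$$m\ge N/C,\qquad \sum_ic_i^2\le CN,\qquad \max_ic_i\le\log N,\qquad |J_e|\le K. \tag{1}$$

Each edge has a left and a right slot, and site $i$ has $c_i$ half-edges. The half-edges are placed in the slots uniformly at random. This defines the endpoints $u_e,v_e$ and a multigraph $G$, the configuration model. With arbitrary real fields $H_i$, put

$$P_{\rm Ising}(\boldsymbol s)\propto\exp\Big(\sum_eJ_es_{u_e}s_{v_e}+\sum_iH_is_i\Big),\qquad \boldsymbol s\in\{\pm1\}^N.$$

At low temperature this measure can be a mixture of many pure states. Following [10, 11], we select one by pinning. Given a set $\Lambda$ of sites, draw one configuration from $P_{\rm Ising}$ and let $\xi$ be its restriction to $\Lambda$. The teacher is

$$P^*=P_{\rm Ising}(\,\cdot\mid \boldsymbol s_\Lambda=\xi).$$

The choice $\Lambda=\emptyset$ is the usual teacher. The degrees, couplings, fields and $\Lambda$ may be random, provided they are drawn before the half-edges are placed.

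The dataset $D^M$ consists of $M=\lceil\tau\log N\rceil$ independent samples from $P^*$. As in [1], accuracy is measured by the residual sum of squares (RSS), here averaged over sites:

$$\mathcal E=\frac1N\sum_i\sum_{j\ne i}(J^*_{ij}-\hat J_{ij})^2 ,$$

where $J^*_{ij}$ is the total coupling between $i$ and $j$. Symmetrizing $\hat J$ does not increase $\mathcal E$, so we take it symmetric.

Under (1), $G$ is simple with probability bounded away from zero [9]. Every statement below that holds with high probability therefore also holds for RR graphs and, after conditioning on the degrees, for ER graphs of constant mean degree.

### 2.2 Information carried by an edge

To allow teachers with several states, fix a set $U$ of reference sites with $q=2^{|U|}=o(\log N)$, and label each sample by $\gamma=\boldsymbol s_U$. The reader may take $U=\emptyset$ on a first reading.

For sets of sites $A,B$, we write $S(A)$ and $I(A;B)$ for the entropy and mutual information of their spins under $P^*$, *conditional on* $\gamma$. An edge is identified with its two endpoints. Define

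$$I_e=I(u_e;v_e),\qquad \mathcal E^*(\tau)=\frac2N\sum_eJ_e^2\,\mathbf 1\{\tau I_e\le1\}.$$

The following condition says that, once $\gamma$ is known, a sparse random set of further spins does not refine the state.

**Condition (P).** For independent uniform edges $e,f_1,\dots,f_T$ with $T=\lceil N^{0.9}\rceil$,

$$\mathbb E\, I(e;f_1\cup\dots\cup f_T)\to0 .$$

### 2.3 Inference framework

Let $\hat P_{ij}$ be the empirical law of $(\gamma,s_i,s_j)$ and $\hat I(i;j)$ its conditional mutual information. Our estimator has one parameter $\epsilon$.

1. Keep the pairs with $M\hat I(i;j)>(1+\epsilon)\log N$.
2. Delete a pair if some third site $k$ has $\min\{\hat I(i;k),\hat I(j;k)\}>\hat I(i;j)$.
3. Delete all pairs at sites where more than $1/\epsilon$ pairs survive.
4. For each remaining pair put
$$\hat J_{ij}=\frac12\log\frac{\hat A_+}{\hat A_-},\qquad \hat A_\pm=\sum_z\sqrt{\hat P_{ij}(z,+,\pm)\,\hat P_{ij}(z,-,\mp)},$$
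clipped to $[-1/\epsilon,1/\epsilon]$. All other entries, and undefined ones, are zero.

This takes $O(N^3)$ operations and does not use the degrees, couplings or fields. Ranking by mutual information goes back to Chow and Liu [12], and step 2 is the pruning rule of ARACNE [13].

### 2.4 Optimal learning curve

We use $\mathsf H$ and $\mathsf I$ for entropy and information over the random teacher and data.

**Theorem 1.** *Assume (1) and (P). Fix $\tau>0$ and $0<\epsilon<\min(1,1/K)$.*

*(a) Any set of at most $N^{1+o(1)}$ pairs computed from the data contains only $o_P(N)$ edges with $\tau I_e\le1-\epsilon$. Every estimator satisfies*
$$\mathcal E\ge\mathcal E^*\big(\tau/(1-\epsilon)\big)-o_P(1).$$
*This remains true if the student also knows the degrees, the fields and the list of couplings.*

*(b) The estimator of sec. 2.3 returns $o_P(N)$ false pairs and misses at most $C\epsilon N+o_P(N)$ of the edges with $\tau I_e>1+2\epsilon$. It satisfies*
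$$\mathcal E\le\mathcal E^*\big(\tau/(1+2\epsilon)\big)+2CK^2\epsilon+o_P(1).$$

*(c) In the configuration model,*
$$\mathsf H(G\mid D^M)=\mathbb E\sum_e(\log N-MI_e)_++o(N\log N).$$

Letting $\epsilon\to0$ slowly in (b) makes the missed fraction vanish. Thus $\mathcal E^*$ is the optimal learning curve, up to an arbitrarily small change of $\tau$.

**Theorem 2.** *Under (1), condition (P) holds with $U=\emptyset$ in each of the following cases.*

*(i) Pure state at any temperature. The couplings and fields are arbitrary. Each site is put in $\Lambda$ independently with probability $\rho$, where $\rho$ is uniform on $[0,\rho_N]$ and $N^{-0.04}\le\rho_N\le1/2$.*

*(ii) Ferromagnet. $\Lambda=\emptyset$, all $J_e\ge0$, and $H_i=H_i^0+h$. The $H_i^0$ are arbitrary, and $h$ is independent and uniform on $[0,h_N]$ with $h_N\ge N^{-0.05}$.*

*(iii) Paramagnet. $\Lambda=\emptyset$, the fields vanish, and the couplings are i.i.d. with a fixed symmetric law, independent of the degrees. The branching ratio $\nu=\sum_ic_i(c_i-1)/2m$ satisfies $\nu\,\mathbb E\tanh^2J\le\lambda$ for a constant $\lambda<1$.*

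Case (iii) contains the whole RR and ER regime studied in [1].

## 3 Details of the analysis

We assume (P) in secs. 3.1–3.3. Errors $o(1)$ are in probability. A *typical* site or edge has a property if a uniformly chosen one has it with probability tending to one. For joint laws of $\gamma$ and a bounded list of spins, $\approx$ means total variation distance $o(1)$. Independence of spins is always conditional on $\gamma$.

Four elementary facts are used throughout.

- **(F1)** Conditional entropies of boundedly many spins are uniformly continuous in total variation, whatever the size of the conditioning alphabet. With Pinsker's inequality, small conditional mutual information is therefore equivalent to approximate conditional independence.
- **(F2)** Adding or deleting boundedly many edges reweights a law by a factor bounded above and below. This preserves $\approx$.
- **(F3)** Exchanging two half-edges changes each energy by at most $4K$. It therefore changes the joint probability of the placement and $\xi$ by a factor at most $e^{8K}$.
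- **(F4)** By Cauchy–Schwarz and (1), a set of $\delta N$ sites meets at most $\sqrt{C\delta}\,N$ edges. The expected number of cycles of length $\ell$ is at most $\nu^\ell$ (Appendix C). Hence the ball of fixed radius around a typical site or edge is a tree of size $O_P(1)$, and any typical property holds throughout that ball.

### 3.1 Direct problem's properties

The pinning lemma of [10, 14] controls correlations between most pairs of spins. A student searches over all pairs, so we need a version that is uniform in one argument. It is proved in Appendix A.

**Lemma 1.** *Fix $b$ and $\ell$. Let $\mathcal B$ be a family of $O(N)$ sets of at most $\ell$ sites, possibly depending on the teacher. Independently, draw uniform edges $e_1,\dots,e_b$. Then for every $B\in\mathcal B$ there is an index $a$ such that the $b$ blocks $B\cup e_a$ and $e_{a'}$ $(a'\ne a)$ are independent, up to an error $o(1)$ uniform in $B$.*

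The next lemma is the cavity factorization on an edge. Closely related statements are proved in [11].

**Lemma 2.** *For a typical edge $e=(u,v)$, the spins $s_u,s_v$ are approximately independent once $e$ is deleted. Consequently*

$$P^*(\gamma=z,s_u,s_v)\approx w_z\,\frac{e^{J_es_us_v+h_zs_u+h_z's_v}}{Z_z}, \tag{2}$$

*where $w_z=P^*(\gamma=z)$, the $h_z,h'_z\in[-\infty,\infty]$ are the cavity fields, and $Z_z$ normalizes.*

*Proof.* Take independent uniform edges $(u,v)$ and $(u',v')$. By (P) their spin pairs are approximately independent, and by (F2) this persists when both edges are deleted.

By (F3), the same argument applies to the graph in which the two right half-edges are exchanged. Deleting the two edges there gives the same model. In that model $(s_u,s_v)$ is thus approximately independent of $(s_{u'},s_{v'})$, and $(s_u,s_{v'})$ of $(s_{u'},s_v)$. All four spins are therefore approximately independent. Restoring $(u',v')$ gives the first claim, and restoring $(u,v)$ gives (2). ∎

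Let $\partial i$ be the set of neighbors of $i$, and put $\bar\partial i=\partial i\cup\{i\}$.

**Lemma 3.** *A typical site $i$ is isolated or satisfies*
$$\max_B\min_{w\in\partial i}I(\bar\partial i;B\mid w)=o(1),$$
*where $B$ ranges over all sites and edges not containing $i$.*

*Proof.* We may assume that $c=c_i$ is bounded and that $i$ has no loop. Let $w_1,\dots,w_c$ be its neighbors. Exchange the $a$th half-edge of $i$ with an independent uniform half-edge, which belongs to a site $x_a$ and an edge $e_a=(x_a,y_a)$. With high probability these edges are not loops and are disjoint from each other and from $\bar\partial i$. The new graph $G'$ has edges $(i,y_a)$ and $(x_a,w_a)$ in place of $(i,w_a)$ and $(x_a,y_a)$. By (F3), it suffices to prove the claim in $G'$.

Each relevant $B$ in $G'$ lies in $B_0\cup\bar\partial i$, where $B_0$ is a site or edge of $G$ and the neighborhood is taken in $G$. Apply Lemma 1 in $G$ to this family. It gives an index $a$ such that $Y=B_0\cup\bar\partial i\cup e_a$ and the other $e_{a'}$ are approximately independent.

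Now delete the $2c$ old edges. Site $i$ becomes isolated, so its spin is exactly independent of the rest. By Lemma 2 and (F2), the variables
$$s_i,\qquad \boldsymbol s_{Y\setminus i},\qquad s_{x_{a'}},\qquad s_{y_{a'}}\qquad(a'\ne a)$$
are approximately mutually independent.

Insert the new edges. Those of the form $(x,w)$ involve only $\boldsymbol s_{Y\setminus i}$ and the $s_{x_{a'}}$. Those of the form $(i,y)$ involve only $s_i$, the $s_{y_{a'}}$ and the single spin $s_{y_a}$ of $Y\setminus i$. Given $s_{y_a}$, the spins $s_i,(s_{y_{a'}})_{a'\ne a}$ are therefore approximately independent of $\boldsymbol s_{Y\setminus i}$, which includes $\boldsymbol s_B$. All errors are uniform in $B$. ∎

Put $\theta=\tanh K<1$.

**Lemma 4.** *(a) For each $\delta>0$ there is $R$ such that a typical site $i$ has $I(\bar\partial i;B)\le\delta$ for every site or edge $B$ at distance greater than $R$.*

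*(b) Fix $R$. In the ball of radius $R$ around a typical site, let $x,k$ be any sites at distance at least two, and let $y$ follow $x$ on the path to $k$. Then*
$$I(x;k)\le\theta\min\{I(x;y),I(y;k)\}+o(1).$$

*Proof.* Isolated sites are trivial. Given $B$ and a site $x\notin B$ of the ball, call the minimizer $w$ in Lemma 3 the *gate* of $x$. In (2), the two conditional laws of $s_x$ given $s_w=\pm1$ differ in total variation by
$$\tfrac12|\tanh(h+J)-\tanh(h-J)|\le\theta .$$
This channel can be realized by ignoring its input with probability $1-\theta$. Convexity of mutual information and Lemma 3 then give

$$I(x;B)\le\theta I(w;B)+o(1),\qquad I(\bar\partial x;B)\le I(w;B)+o(1). \tag{3}$$

Following gates for $R$ steps from $i$ gives $I(\bar\partial i;B)\le\theta^{R-1}+o(1)$. This proves (a).

For (b) we first show that $I(x;k)\le\theta I(y;k)+o(1)$. If the gate of $x$ for $B=\{k\}$ is $y$, this is (3). Otherwise follow gates for $R'$ steps in a larger ball. The walk moves away from $k$ until it backtracks. If it backtracks to a site $x'$, then $I(x';k)\le\theta^2I(x';k)+o(1)$, and hence $I(x;k)=o(1)$. If it does not, $I(x;k)\le\theta^{R'}+o(1)$. As $R'$ is arbitrary, the claim follows.

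Applying this inequality repeatedly with target $x$, along the path from $k$ back to $y$, gives $I(k;x)\le\theta I(y;x)+o(1)$. ∎

### 3.2 Performance of the estimator

We need the following form of the method of types, proved in Appendix B.

**Lemma 5.** *Let $A,B$ be sites or edges, and take $L$ samples with $q=o(L)$. The following hold uniformly in $A$, $B$ and the teacher.*

*(a) The empirical law of $(\gamma,\boldsymbol s_A,\boldsymbol s_B)$ is within expected total variation $o(1)$ of the true law.*

*(b) For every $\eta>0$ there is $\delta>0$ such that $I(A;B)\le\delta$ implies $\Pr(\hat I(A;B)\ge a)\le e^{-L(a-\eta)}$ for all $a$, once $L$ is large.*

*Proof of Theorem 1(b).* Use Lemma 5(b) with $\eta=\epsilon/(2\tau)$, and take the corresponding $R$ from Lemma 4(a). For a typical site $i$, a union bound shows that no site outside its $R$-ball passes step 1 with $i$, except with probability $O(N^{-\epsilon/2})$. Inside the ball, $\hat I=I+o(1)$ for all pairs.

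Suppose $(i,k)$ passes step 1, so that $I(i;k)\ge1/\tau-o(1)$. If $k$ is not adjacent to $i$, Lemma 4(b) shows that step 2 deletes the pair.

Suppose instead that $k$ is adjacent to $i$. A site $l$ that deletes the pair must also pass step 1 with $i$, so it lies in the ball. Either the path from $i$ to $l$ goes through $k$, or the path from $k$ to $l$ goes through $i$. In both cases Lemma 4(b) gives $\min\{I(i;l),I(k;l)\}\le\theta I(i;k)+o(1)$, so there is no such $l$.

After step 2, the pairs at a typical site are thus exactly its edges that passed step 1. After step 3, the atypical sites carry only $o_P(N)$ pairs. Between typical sites, step 3 removes at most $\sum_ic_i\mathbf 1\{c_i>1/\epsilon\}\le C\epsilon N$ edges.

It remains to check the coupling estimates. Let $A_\pm$ be the sums of step 4 evaluated on the right side of (2). Then $A_+=e^{2J_e}A_-$. The conditional covariance of two spins is $4(p_{++}p_{--}-p_{+-}p_{-+})$, so its mean absolute value is at most $4(A_++A_-)$. For a typical returned edge $I_e\ge1/\tau-o(1)$, and hence both $A_\pm$ are bounded away from zero. By Cauchy–Schwarz, $A_\pm$ are continuous in total variation uniformly in $q$. Therefore $\hat J_{u_ev_e}=J_e+o(1)$.

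The remaining $o_P(N)$ returned entries are bounded, and loops and multiple edges number $O_P(1)$. The RSS bound follows. ∎

### 3.3 Posterior entropy

Reveal to the student the degrees, couplings, fields, $\Lambda$, $\xi$ and the contents of all left slots. Call this information $\omega$. The remaining unknown is the bijection $\pi$ from edges to right half-edges. By (F3), its law $p(\pi)$ given $\omega$ changes by a factor at most $e^{8K}$ under a transposition. Let $Z_\pi$ be the partition function of $P^*$. Until the coding step, $\mathsf H$ and $\mathsf I$ are conditional on $\omega$.

We will show that the posterior is nearly uniform on a large set of rewirings. The next lemma reduces this to the effect of a single transposition. It is a form of the modified logarithmic Sobolev inequality for random transpositions [15], and Appendix B gives a proof.

**Lemma 6.** *Let $\prod_j{\rm Sym}(V_j)$ act transitively on a finite set $\Omega$, and let $Q$ be a positive probability on $\Omega$. Then*
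$$\log|\Omega|-\mathsf H(Q)\le\sum_j\frac1{|V_j|}\sum_{a,b\in V_j}\mathbb E_{\pi\sim Q}\log\frac{Q(\pi)}{Q((a\,b)\pi)}.$$

**Auxiliary samples.** Choose $q\ll L_0\ll L\ll\log N$, and draw a further dataset $\tilde D$ of $L$ samples from $P^*$.

The *class* $\kappa_e$ of an edge records $\lfloor L_0J_e\rfloor$ and its two spins in the first $L_0$ samples. There are $e^{o(L)}$ possible classes. Together with the first $L_0$ labels $\gamma$, the class determines an empirical law of $(\gamma,s_{u_e},s_{v_e})$, with conditional mutual information $\hat I^0_e$. Let $W=\{e:\tau\hat I_e^0<1\}$. By Lemma 5(a),

$$\mathbb E\sum_{e\in W}(1-\tau I_e)=\mathbb E\sum_e(1-\tau I_e)_+-o(N). \tag{4}$$

Give each right half-edge the class of its edge. Let the side information $\mathcal A$ consist of the first $L_0$ labels, the classes of all edges and right half-edges, and $\pi$ outside $W$. We claim that

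$$\mathsf H(\pi\mid\mathcal A,\tilde D)\ge\mathbb E\sum_{e\in W}(\log N-LI_e)-o(LN). \tag{5}$$

Let $x_e,y_e\in\{\pm1\}^L$ be the histories of $s_{u_e},s_{v_e}$ in $\tilde D$. Condition further on the counts $n(\kappa,x,y)$ of edges in $W$ with given class and histories. This can only lower the entropy.

The set $\Omega$ of consistent $\pi$ consists of all bijections that are as prescribed outside $W$, preserve classes, and have these counts. Writing a dot for a summed index,

$$|\Omega|=\frac{\prod n(\kappa,x,\cdot)!\ \prod n(\kappa,\cdot,y)!}{\prod n(\kappa,x,y)!}. \tag{6}$$

Permutations of the edges with equal $(\kappa,x)$ and of the right half-edges with equal $(\kappa,y)$ together act transitively on $\Omega$. The posterior on $\Omega$ is
$$Q(\pi)\propto p(\pi)\,Z_\pi^{-L}\exp\Big(\sum_eJ_e\,x_e\cdot y_e\Big).$$

**The posterior is nearly uniform.** Each transposition in Lemma 6 exchanges the right half-edges of two edges $e,e'$ that have the same class and share either $x$ or $y$. Since $|J_e-J_{e'}|\le1/L_0$, the resulting $\pi'$ satisfies

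$$\log\frac{Q(\pi)}{Q(\pi')}\le8K+\frac{2L}{L_0}+L\log\frac{Z_{\pi'}}{Z_\pi},\qquad \Big|\log\frac{Z_{\pi'}}{Z_\pi}\Big|\le4K. \tag{7}$$

Group all edges by $(\kappa,x)$; grouping by $(\kappa,y)$ is treated identically. Choose $e$ uniformly, and then $e'$ uniformly in its group. Then $e'$ is also uniform, so both edges are typical.

There are $e^{O(L)}=N^{o(1)}$ groups. With high probability the group of $e$ therefore has at least $\sqrt N$ members, and $e'$ lies outside any fixed ball around $e$. Lemma 4(a) gives $I(e;e')=o(1)$.

The two edges have the same empirical law on the first $L_0$ samples. By Lemma 5(a), their true laws agree up to $o(1)$. By Lemma 2, the joint law of $\gamma$ and their spin pairs $(a,b)$, $(a',b')$ is thus approximately
$$w_zZ_z^{-2}\exp\big[J_e(ab+a'b')+h_z(a+a')+h'_z(b+b')\big].$$
Up to $o(1)$, the ratio $Z_{\pi'}/Z_\pi$ is the mean of $\exp[J_e(ab'+a'b-ab-a'b')]$ under this law. That mean is exactly one, as is seen by renaming $b\leftrightarrow b'$.

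Hence $\mathbb E|\log(Z_{\pi'}/Z_\pi)|\to0$. Lemma 6 and (7) now give

$$\mathsf H(\pi\mid\mathcal A,\tilde D)\ge\mathbb E\log|\Omega|-o(LN). \tag{8}$$

**Counting the rewirings.** Let $n_e^x,n_e^y,n_e^{xy}$ be the three counts in (6) that include $e$. From $n\log n-n\le\log n!\le n\log n$,

$$\log|\Omega|\ge\sum_{e\in W}\big(\log n_e^x+\log n_e^y-\log n_e^{xy}-2\big). \tag{9}$$

Let $\hat S(x)$ be the empirical entropy of a history $x$, conditional on the labels. There are $e^{o(L)}$ conditional types, and the type of $x$ contains at most $e^{L\hat S(x)}$ histories. For a suitable uniform $o(L)$, the weights $r(\kappa,x)=e^{-L\hat S(x)-o(L)}$ therefore sum to at most one. Since $\log t\le t$,
$$\sum_{e\in W}\log\frac{Nr(\kappa_e,x_e)}{n_e^x}\le N.$$
With Lemma 5(a), this gives

$$\mathbb E\sum_{e\in W}\log n_e^x\ge\mathbb E\sum_{e\in W}\big(\log N-LS(u_e)\big)-o(LN). \tag{10}$$

The same bound holds for $n_e^y$ with $S(v_e)$.

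For $n_e^{xy}$ we need an upper bound. Fix $\eta>0$. An edge $e'$ with the same two histories as $e$ has $\hat I(e;e')=\hat S(e)$, which is at least $S(e)-\eta$ for typical $e$. By Lemmas 4(a) and 5(b), the expected number of edges outside a fixed ball with $\hat I(e;e')\ge S(e)-\eta$ is at most $me^{-L(S(e)-2\eta)}$.

The ball adds $O_P(1)$ edges, which is negligible because $L=o(\log N)$. By Markov's inequality, $n_e^{xy}\le Ne^{-L(S(e)-3\eta)}$ for typical $e$. For the other edges we use $n_e^{xy}\le m$. As $\eta$ is arbitrary,

$$\mathbb E\sum_{e\in W}\log n_e^{xy}\le\mathbb E\sum_{e\in W}\big(\log N-LS(e)\big)+o(LN). \tag{11}$$

Since $S(u_e)+S(v_e)-S(e)=I_e$, eqs. (8)–(11) prove (5).

**From $L$ to $M$ samples.** Let $\tilde D'$ be the last $L-L_0$ auxiliary samples. Since $\mathsf H(\pi\mid\mathcal A)\le\mathbb E|W|\log N+O(N)$, eq. (5) gives
$$\mathsf I(\pi;\tilde D'\mid\mathcal A)\le L\,\mathbb E\sum_{e\in W}I_e+o(LN).$$
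Given $\pi$, the samples $\tilde D'$ are independent of $\mathcal A$. The dataset $D^M$ is covered by $\lceil M/(L-L_0)\rceil$ blocks of the same kind. These blocks are independent given $(\pi,\mathcal A)$, so their information about $\pi$ is subadditive:
$$\mathsf I(\pi;D^M\mid\mathcal A)\le M\,\mathbb E\sum_{e\in W}I_e+o(N\log N).$$

Eq. (5) also gives $\mathsf H(\pi\mid\mathcal A)\ge\mathbb E|W|\log N-o(N\log N)$. Given $\omega$, at most $\prod_ic_i^{2c_i}=e^{O(N)}$ bijections produce the same $G$. Subtracting, dropping $\mathcal A$ and using (4), we obtain

$$\mathsf H(G\mid D^M,\omega)\ge\log N\;\mathbb E\sum_e(1-\tau I_e)_+-o(N\log N). \tag{12}$$

**Coding, and proof of Theorem 1(a) and (c).** Encode $G$ from the data as follows. First give the number of left half-edges at each site, which costs $O(N)$. Then, for each edge, give the rank $r_e$ of $v_e$ among all sites $k$ sorted by decreasing $\hat I(u_e;k)$. This costs at most $\log r_e+\log(1+\log N)$.

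For a typical edge, $\hat I(u_e;v_e)\ge I_e-\eta$. Lemmas 4(a) and 5(b) then give
$$r_e=O_P\big(1+Ne^{-M(I_e-2\eta)}\big).$$
Since $r_e\le N$ always, the mean code length is at most the right side of (12), up to $o(N\log N)$. This proves (c).

Now let $\hat E$ be a set of at most $N^{1+o(1)}$ pairs computed from $(D^M,\omega)$. Add one bit per edge to say whether it lies in $\hat E$. If it does, give the position of $v_e$ among the $\hat E$-neighbors of $u_e$ instead of $r_e$. By Jensen's inequality, these positions cost at most
$$m\log\big(1+2|\hat E|\log N/m\big)=o(N\log N)$$
in total. Hence
$$\mathsf H(G\mid D^M,\omega)\le\log N\;\mathbb E\sum_{e\notin\hat E}(1-\tau I_e)_++o(N\log N).$$
Comparison with (12) yields $\mathbb E\sum_{e\in\hat E}(1-\tau I_e)_+=o(N)$, which gives the first claim of (a).

For the RSS, consider the pairs with $|\hat J_{ij}|>\eta$. If there are more than $N\log N$ of them, then $\mathcal E\ge\eta^2\log N$ for large $N$, and we set $\hat E=\emptyset$. Otherwise we take them as $\hat E$. In that case, all but $o_P(N)$ edges with $\tau I_e\le1-\epsilon$ have squared error at least $J_e^2-2K\eta$. Letting $\eta\to0$ finishes the proof. ∎

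### 3.4 Applicable range of condition (P)

*Proof of Theorem 2(i).* Let $\phi(\rho)$ be the mean entropy under $P_{\rm Ising}$ of the spins of a uniform edge, given the spins on a random set of sites of density $\rho$. It is nonincreasing and lies in $[0,\log4]$.

Put $\zeta=N^{-0.045}$ and mark each half-edge independently with probability $\zeta/\log N$. Sites receive a mark independently, each with probability at most $\zeta$. The edges with both halves marked form a uniform random set, whose size is of order $N^{0.91}/\log^2N\gg T$. We can therefore couple $f_1,\dots,f_T$ so that, with high probability, all their endpoints are marked. This gives
$$\mathbb E\,I(e;f_1\cup\dots\cup f_T)\le\mathbb E[\phi(\rho)-\phi(\rho+\zeta)]+o(1)\le\frac{\zeta\log4}{\rho_N}+o(1)\to0 .\qquad∎$$

*Proof of Theorem 2(ii).* Let $C_{ij}={\rm Cov}(s_i,s_j)$, which is nonnegative by the FKG inequality. The $h$-derivative of the total magnetization is $\sum_{ij}C_{ij}$, so $\mathbb E\sum_{ij}C_{ij}\le2N/h_N$.

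Let $F,F'$ be $[0,1]$-valued functions of $\boldsymbol s_A,\boldsymbol s_B$. The functions $\sum_{i\in A}s_i\pm F$ and $\sum_{j\in B}s_j\pm F'$ are increasing. As in [16], FKG then gives
$$|{\rm Cov}(F,F')|\le\sum_{i\in A,\,j\in B}C_{ij}.$$
Take $A=e$ and $B=f_1\cup\dots\cup f_T$. Let $F$ be the indicator of a value of $\boldsymbol s_e$, and let $F'$ be its conditional mean given $\boldsymbol s_B$. Then
$$\mathbb E\,{\rm Var}(F')=\mathbb E\,{\rm Cov}(F,F')=O\Big(\frac{T\log^2N}{Nh_N}\Big)\to0,$$
and (P) follows from (F1). ∎

Case (iii) is proved in Appendix C.

## 4 Explicit learning curves

### 4.1 Expression by cavity fields

Let $\mathcal I(J,h,h')$ be the mutual information of two spins with law proportional to $e^{Jab+ha+h'b}$. Under (P), Lemma 2 gives for a typical edge

$$I_e=\sum_zw_z\,\mathcal I(J_e,h_z,h'_z)+o(1). \tag{13}$$

The optimal learning curve is thus determined by the state weights and cavity fields of the direct problem. Edges of equal strength can become learnable at different $\tau$, because their cavity fields differ.

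### 4.2 RR and ER graphs in the paramagnetic phase

In case (iii) the cavity fields vanish by spin-flip symmetry, and
$$\mathcal I(J,0,0)=\mathcal I(J)\equiv J\tanh J-\log\cosh J.$$
Theorem 1, eq. (13) and the law of large numbers give the following.

**Corollary 3.** *In case (iii) of Theorem 2, suppose $2m/N\to d$ and $\Pr(\tau\mathcal I(J)=1)=0$. Then the optimal RSS converges to*
$$d\;\mathbb E\big[J^2\,\mathbf 1\{\tau\mathcal I(J)\le1\}\big].$$

For the $\pm K$ teachers of [1], the curve drops from $dK^2$ to zero at $M=\log N/\mathcal I(K)$, on both RR and ER graphs. At $K=0.4$ this is about $13.5\log N$.

### 4.3 Comparison with local learning

The unregularized estimator studied in [1] needs a number of samples proportional to $N$. For $\ell_1$-regularized linear regression on paramagnetic RR graphs, the replica prediction of [8] is that $2\log N/\tanh^2K$ samples are needed at the best tuning. Since
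$$\mathcal I(K)=\sum_{k\ge1}\frac{\tanh^{2k}K}{2k(2k-1)},$$
that prediction exceeds the optimum by a factor between $1$ and $2\log2$.

## 5 Summary and discussion

Under (1) and (P), each sample supplies $I_e$ nats about the location of an edge, and the edge is found when the total reaches $\log N$. A polynomial-time estimator attains this limit. In a pinned pure state this holds for arbitrary bounded couplings, so frustration creates no gap between statistical and efficient learning at leading order.

The earlier rigorous results closest to ours are the following. Anandkumar, Tan, Huang and Willsky [17] proved order bounds for conditional-independence tests on random graphs under correlation decay, together with necessary conditions. Scarlett and Cevher [18] gave minimax lower bounds for approximate recovery. Chandrasekaran and Klivans [19] learn random Ising models at low temperature, without identifying the optimal curve.

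Thresholds that compare an information quantity with $\log N$ are known for database alignment [20] and for hidden weighted graphs [21]. There the observations on different edges are independent given the hidden structure. Here all edges interact through the partition function. In an ordered phase, testing one edge with all the others known would count the shifts of the magnetizations as evidence. Eq. (8) shows that rewiring removes this evidence.

Three limitations remain.

- We have not proved (P) for the unpinned measure in the spin-glass phase. The cavity picture [22] suggests that it holds with a slowly growing $U$, since a few states should carry most of the weight. Theorem 1 is conditional in that case.
- The results allow $o(N)$ wrong edges. They do not locate the threshold of perfect reconstruction, and they give no finite-size corrections.
- In general the curve is expressed through the $I_e$ of the finite system. We do not prove that their empirical distribution converges in the spin-glass phase.

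## Appendix A Proof of Lemma 1

Let $f_1,f_2,\dots$ be independent uniform edges, and let $t$ be uniform on $\{0,\dots,T-1\}$. Write $I_t$ for information conditioned also on the spins of $f_1,\dots,f_t$. By the chain rule and telescoping in $t$, for each fixed $B$ and $n$,

$$\mathbb E\,I_t(B;f_{t+1}\cup\dots\cup f_{t+n})\le|B|\,n/T. \tag{14}$$

Taking $n=1$ shows that the event $\mathcal G=\{m^{-2}\sum_{e,e'}I_t(e;e')\le N^{-0.85}\}$ has probability tending to one.

Fix the values of all conditioning spins. Let $F$ be the indicator of a value of $\boldsymbol s_A$, and $F_e$ the indicator of a given value of $\boldsymbol s_e$. Bounding the operator norm of a covariance matrix by its Frobenius norm gives
$$\sum_e{\rm Cov}(F,F_e)^2\le\Big(\sum_{e,e'}{\rm Cov}(F_e,F_{e'})^2\Big)^{1/2}.$$
By Pinsker's and Jensen's inequalities, on $\mathcal G$ the right side averages to at most $mN^{-0.425}$. Fix $\delta>0$ and put $\beta=N^{-0.4}$. By (F1) and Markov's inequality, on $\mathcal G$ and for large $N$,

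$$\#\{e:I_t(A;e)>\delta/2\}\le\beta m\qquad\text{for every }A\text{ with }|A|\le\ell+2b. \tag{15}$$

For $2\le r\le b$, call a tuple of edges $(g_1,\dots,g_r)$ *bad* for $B$ if

$$I_t\Big(g_a;\,B\cup\bigcup_{a'\ne a}g_{a'}\Big)>\delta\ \text{ for all }a,\qquad\text{and}\qquad I_t\Big(B;\bigcup_ag_a\Big)>\delta/2. \tag{16}$$

Let $p_B$ be the fraction of $r$-tuples that are bad. Put $n=\lfloor\beta^{-1/r}\rfloor$, and let $X$ count the $r$-sets of positions in $\{t+1,\dots,t+n\}$ whose edges form a bad tuple.

Condition on the teacher, $t$ and $f_1,\dots,f_t$, and assume $\mathcal G$. Then $\mathbb EX=\binom nrp_B$. Of two different $r$-sets, the second has a position outside the first. Given all other edges, the edge at that position satisfies its inequality in (16) with probability at most $\beta$, by (15). Hence
$$\mathbb EX^2\le(1+n^r\beta)\,\mathbb EX\le2\,\mathbb EX,\qquad\text{so}\qquad\Pr(X>0)\ge\tfrac12\tbinom nrp_B .$$

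When $X>0$, the information in (14) exceeds $\delta/2$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}\,p_B]=O(n^{1-r}/T)=O(N^{-1.1}).$$
A union bound shows that, with high probability, no subtuple of $e_1,\dots,e_b$ is bad for any $B\in\mathcal B$.

By (15), with high probability each $e_a$ also has information at most $\delta/2$ with the union of the other $e_{a'}$. For subtuples, the chain rule then shows that the first condition in (16) implies the second. So every subtuple of size at least two has a member whose information with $B$ and the remaining members is at most $\delta$.

Remove such members one at a time until a single edge $e_a$ remains. To drop the extra conditioning at each step, use
$$I(g;A)\le I_t(g;A)+I(g;f_1\cup\dots\cup f_T).$$
The last term does not involve $B$ and is $o(1)$ by (P). The relative entropy between the joint law of the $b$ blocks and their conditional product is therefore at most $b\delta+o(1)$, uniformly in $B$. As $\delta$ is arbitrary, the lemma follows. ∎

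## Appendix B Proofs of Lemmas 5 and 6

Here $D(\cdot\|\cdot)$ is relative entropy.

*Proof of Lemma 5.* The alphabet has at most $16q$ points, so the expected total variation error is $O(\sqrt{q/L})$. This is (a).

For (b), let $P$ be the true law. There are at most $\binom{L+16q}{16q}=e^{o(L)}$ empirical laws $Q$, each of probability at most $e^{-LD(Q\|P)}$. It suffices to prove $D(Q\|P)\ge I_Q-\eta/2$, where $I_Q$ is the conditional mutual information under $Q$. Since $I_Q\le\log4$, we may assume $D(Q\|P)\le\log4$.

Write $P_z,Q_z$ for the laws given $\gamma=z$. If $P_z$ is a product, then $D(Q_z\|P_z)\ge I_{Q_z}$. By compactness and lower semicontinuity, there is $\delta_1>0$ such that $I_{P_z}\le\delta_1$ implies $D(Q_z\|P_z)\ge I_{Q_z}-\eta/4$.

The remaining values of $z$ have $P$-mass at most $\delta/\delta_1$. By data processing, their $Q$-mass is at most $\log8/\log(\delta_1/\delta)$. Averaging over $z\sim Q$ and taking $\delta$ small proves the claim. ∎

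*Proof of Lemma 6.* Pulling $Q$ back to the group changes neither side, so we may assume that the group acts on itself by left multiplication. Relative entropy from a product measure is at most the sum of the conditional relative entropies of each coordinate given the others. It is therefore enough to treat one factor ${\rm Sym}(n)$.

Let $Q_k$ be the law of $(a\,k)g$, where $g\sim Q$ and $a$ is uniform on $\{1,\dots,k\}$. The values $g^{-1}(k+1),\dots,g^{-1}(n)$ have the same law under $Q_k$ and $Q$. Given these values, $g^{-1}(k)$ is uniform on the unused values under $Q_k$. By data processing and convexity, the $k$th term in the chain rule for $D(Q\|{\rm unif})$ is thus at most
$$D(Q\|Q_k)\le\frac1k\sum_{a<k}D\big(Q\,\|\,(a\,k)Q\big).$$
Sum over $k$ and average over all orderings of the $n$ points. Each unordered pair receives weight at most $(n-1)/\binom n2=2/n$, as required. ∎

## Appendix C The paramagnetic phase

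**Cycles.** Given the degrees, the expected number of cycles of length $\ell$ is
$$\frac1{2\ell}\,\frac{\sum_{i_1,\dots,i_\ell\text{ distinct}}\prod_ac_{i_a}(c_{i_a}-1)}{\prod_{j=0}^{\ell-1}(2m-2j-1)}.$$
At most $m$ sites have degree two or more. Maclaurin's inequality therefore bounds the numerator by $\nu^\ell\prod_{j<\ell}(2m-2j)$. The ratio of the two products is at most $\prod_{a=1}^\ell\frac{2a}{2a-1}\le2\ell$. The expectation is thus at most $\nu^\ell$.

**Proof of Theorem 2(iii).** The first step is the usual second-moment argument; compare [23]. Condition on $G$ and the $|J_e|$, and put $t_e=\tanh J_e$. The normalized partition function
$$\tilde Z=\frac{Z}{2^N\prod_e\cosh J_e}=\sum_{A\text{ even}}\prod_{e\in A}t_e$$
has mean one over the signs. Here the sum runs over edge sets with all degrees even. Every such set is an edge-disjoint union of cycles, so
$$\mathbb E_{\rm signs}\tilde Z^2\le\exp\Big(\sum_{\text{cycles}}\prod_et_e^2\Big)=O_P(1),$$
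because the exponent has mean at most $\sum_\ell\lambda^\ell$. The Efron–Stein inequality gives ${\rm Var}_{\rm signs}\log\tilde Z=O(N)$. The Paley–Zygmund and Chebyshev inequalities then give $-\mathbb E_{\rm signs}\log\tilde Z=O_P(\sqrt N)$.

Put $\chi_e={\rm sign}(J_e)s_{u_e}s_{v_e}$. The joint law of signs and spins is
$$2^{-m-N}\tilde Z^{-1}\prod_e(1+|t_e|\chi_e).$$
Omitting $\tilde Z^{-1}$ gives a law under which the $\chi_e$ are independent with means $|t_e|$. The relative entropy of the true law from this one is $-\mathbb E_{\rm signs}\log\tilde Z=o_P(N)$.

Balls of fixed radius and bounded degrees split into boundedly many edge-disjoint families. Relative entropy from a product law is superadditive over each family. Hence, in the $R$-ball of a typical edge, the law of $(\chi_f)$ is within $o(1)$ of the product law.

That ball consists of $e=(u,v)$ and two trees rooted at $u$ and $v$. Given the spins at depth $R$, the law of $(s_u,s_v)$ is proportional to
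$$(1+t_es_us_v)(1+m_us_u)(1+m_vs_v),$$
where $m_u,m_v$ are the root magnetizations of the two trees with these boundary spins. By a gauge transformation, $m_u^2$ depends only on the $\chi_f$. Under the product law, it is the squared posterior mean of the root in the broadcast process with edge correlations $|t_f|$.

Evans, Kenyon, Peres and Schulman [24] proved that in this process the information between the root and a set of vertices is at most $\sum_w\prod_{f\in{\rm path}(w)}t_f^2$, summed over the vertices $w$ of the set. At depth $R$ this sum has mean at most $(1+o(1))\lambda^R$. By Pinsker's inequality, $\mathbb Em_u^2$ and $\mathbb Em_v^2$ are at most $2\lambda^R+o(1)$.

By (F1), the information between $e$ and the spins at depth $R$ therefore vanishes as $N\to\infty$ and then $R\to\infty$. Since $T=o(N)$, the edges $f_1,\dots,f_T$ avoid the ball with high probability. The Markov property gives (P). ∎
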